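# The Price of a Major Agent in Mean Field Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field control (MFC) replaces cooperative multi-agent reinforcement learning (MARL) by an infinite-population limit. This helps if the limit is accurate for moderate populations and easier to solve than the original problem. Major-minor MFC (M3FC) adds an agent that is not averaged out. We show that this addition has an exponential cost on both counts.

Let $T$ be the horizon, $A$ the number of actions, and $\tau$ the number of steps at which the major agent moves randomly. For stable models and $1\le\tau\le T^{0.9}$, the worst-case number of agents needed for the limit to approximate the optimum over all joint policies is $(T\log A)^{\Theta(\tau)}$. For $\tau=0$, polynomially many agents suffice. The upper bounds do not depend on the state spaces.

Computationally, approximating the limit of a circuit-described model is PSPACE-complete for bounded $\tau$ and NEXP-complete in general. The centralized problem with polynomially many agents always lies in PSPACE. The lower bounds hold even when the major agent only flips coins, the minor dynamics ignore the mean field, and the reward is the square of a single mean.

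## 1 Introduction

Cooperative MARL is hard in general. Joint action spaces grow exponentially with the number of agents, and decentralized control is NEXP-complete (Bernstein et al., 2002). In this work, we ask how much of this difficulty disappears when agents interact through their empirical distribution, the mean field (MF).

**Mean field control with major agents.** MFC lets the number of agents tend to infinity and solves a single Markov decision process (MDP) over distributions (Gu et al., 2021; Carmona et al., 2023). Cui et al. (2024) introduced M3FC, in which the population of *minor* agents is accompanied by a *major* agent or a random environment. They prove propagation of chaos and near-optimality among Lipschitz shared policies, and propose the limit as a tractable substitute for the finite system. They leave optimality among all joint policies as a conjecture.

**Limitations of existing guarantees.** Propagation of chaos concerns policies fixed in advance. A central controller can instead adapt to the particular agents it has been dealt. Bounds that cover such controllers compare the empirical and limiting MFs in Wasserstein distance (Motte and Pham, 2023). They require a population exponential in the dimension of an agent's state, and they treat models with and without common noise alike. They therefore do not say whether a major agent has any cost, or whether the limit is easier to solve. See Table 1 and Appendix A.

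*Table 1: Selected finite-population guarantees. Major: major agent or common noise. Joint: comparison with all joint policies. Dim.-free: independent of the state space.*

| Ref. | dynamic | major | joint | dim.-free | tight in $T,\tau$ |
|---|---|---|---|---|---|
| Cui et al. (2024) | ✓ | ✓ | ✗ | ✗ | ✗ |
| Motte and Pham (2023) | ✓ | ✓ | ✓ | ✗ | ✗ |
| Bei and Wu (2026); Bender and Krauthgamer (2026) | ✗ | ✗ | ✓ | ✓ | – |
| this work | ✓ | ✓ | ✓ | ✓ | ✓ |

**Contribution.** We show that both questions are governed by the number $\tau$ of random moves of the major agent.

1. For stable models on arbitrary state spaces, $(T\log A)^{O(\tau+1)}$ agents suffice for the M3FC solution to be near-optimal among all joint policies (Theorem 1).
2. The exponent must grow linearly in $\tau$, even in models where propagation of chaos holds uniformly in time (Theorem 2).
3. The limit is PSPACE-complete for bounded $\tau$, like single-agent control, and NEXP-complete otherwise (Theorem 3). Under the exponential time hypothesis, its running time for fixed $\tau\ge1$ is $2^{T^{\Theta(\tau)}}$ (Theorem 4).

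## 2 Major-Minor Mean Field Control

*Notation: $\log$ has base 2. State spaces are Polish, with metrics $d\le1$, and $W_1$ is the associated Wasserstein distance. Finite spaces carry the discrete metric, so that $W_1$ is total variation. We write $\hat\mu_m$ for the empirical measure of $m$ independent samples from $\mu$.*

### 2.1 Finite-Agent System

We use the model of Cui et al. (2024) over a finite horizon, with the randomness written explicitly. Minor agents $i\in[N]$ have states in $\mathcal X$ and actions in $\mathcal U$. The major agent has states in $\mathcal X^0$ and actions in $\mathcal U^0$. Both action sets have at most $A$ elements, where $A\ge2$. With $\mu^N_t=\frac1N\sum_i\delta_{x^i_t}$,

$$
\begin{aligned}
x^i_{t+1}&=F_t(x^i_t,u^i_t,x^0_t,u^0_t,\mu^N_t,\omega^i_{t+1}),\\
x^0_{t+1}&=F^0_t(x^0_t,u^0_t,\mu^N_t,\omega^0_{t+1}).
\end{aligned}\tag{1}
$$

All maps are Borel, and all *seeds* $\omega^i_t$ are independent. Minor seeds are uniform on $[0,1]$. The initial state $x^i_0\sim\mu_0$ is a function of $\omega^i_0$, and $x^0_0$ is fixed.

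The major seed is uniform at $\tau\le T$ prescribed times, called **shocks**, and constant at all other times. Standard MFC has $\tau=0$.

The objective is
$$
J^N=\mathbb E\sum_{t=0}^{T-1}r_t(x^0_t,u^0_t,\mu^N_t),
$$
normalized by $r_t\ge0$ and $\sum_t\sup r_t\le1$. This includes truncated discounted objectives. Let $V^N$ be the supremum of $J^N$ over **joint policies**. These choose all actions at time $t$ from all seeds up to time $t$, and may randomize.

### 2.2 Mean Field Control Limit

In the M3FC MDP, the controller chooses $u^0_t$ and a state-action law $h_t$ with first marginal $\mu_t$. The major state follows (1) with $\mu_t$ in place of $\mu^N_t$, and
$$
\mu_{t+1}=\int\mathrm{Law}\big(F_t(x,u,x^0_t,u^0_t,\mu_t,\omega)\big)\,h_t(\mathrm dx,\mathrm du),
$$
where $\omega$ is uniform. Let $J^\infty$ be the corresponding objective. Let $V^\infty$ be its supremum over controls that are Borel functions of $\omega^0_{\le t}$. These include all deterministic feedback policies.

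Call a policy **local** if:

- $u^0_t$ is a function of $\omega^0_{\le t}$;
- every minor agent applies one shared function to $\omega^0_{\le t}$, its own seeds $\omega^i_{\le t}$, and a private random variable.

A local policy defines a control in the limit, by taking $h_t$ to be the law of $(x_t,u_t)$ given the major seeds. Conversely, every control arises in this way: an agent computes its limiting state from its seeds and draws its action from the disintegration of $h_t$. Thus $V^\infty$ is the supremum of $J^\infty$ over local policies.

### 2.3 Finite Agent Convergence

We impose Lipschitz continuity in expectation, as in Motte and Pham (2023), and record how strongly the dynamics can amplify errors.

**Assumption 1.** For equal actions and a common random seed, changing $(x,x^0,\mu)$ to $(y,y^0,\nu)$ changes

- $F_t$ by at most $\ell_1d(x,y)+\ell_2W_1(\mu,\nu)+\ell_3d(x^0,y^0)$ in expected distance;
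- $F^0_t$ by at most $\ell_4W_1(\mu,\nu)+\ell_5d(x^0,y^0)$ in expected distance;
- $r_t$ by at most $L\,(W_1(\mu,\nu)+d(x^0,y^0))$.

Moreover, for $0\le t\le T$, the row sums of $\mathsf M^t$ are at most $L$, where
$$
\mathsf M=\begin{pmatrix}\ell_1+\ell_2&\ell_3\\ \ell_4&\ell_5\end{pmatrix}.
$$

We call a family of models *stable* if $L$ is polynomial in $T$. The condition on $\mathsf M$ permits this when its row sums are $1+O(1/T)$. It also does so for all finite-state dynamics that ignore the MF, where one can take $\ell_1=\ell_3=\ell_5=1$ and $\ell_2=\ell_4=0$.

**Assumption 2.** There is $\alpha\in(0,1/2]$ with the following property. For all arguments and all $m$, replacing $\mu$ by $\hat\mu_m$ changes each of $F_t$, $F^0_t$ and $r_t$ by at most $Lm^{-\alpha}$, in expectation over the sample and the common seed.

On bounded subsets of $\mathbb R^p$, Assumption 2 follows from Assumption 1 with $\alpha=1/\max(p,3)$, after enlarging $L$ (Fournier and Guillin, 2015). It holds with $\alpha=1/2$ on any state space in two standard cases.

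- The dependence on $\mu$ is $L$-Lipschitz in $\int K\,\mathrm d\mu$, where $K$ takes values in the unit ball of a Hilbert space. The feature $K$ may depend on all other arguments.
- The dynamics ignore $\mu$, and $r_t=\iint K_t\,\mathrm d\mu\,\mathrm d\mu$ with $|K_t|\le1$. The bias is then at most $2/m$, and the variance is at most $4/m$ by bounded differences.

**Theorem 1.** *Under Assumptions 1 and 2, there is $C=C(\alpha)$ such that, for all $\varepsilon\in(0,1/2]$ and*
$$
N\ge(LT/\varepsilon)^{C(\tau+1)}(\log A)^{\tau+2},
$$
*we have $|V^N-V^\infty|\le\varepsilon$, and $|J^N(\pi)-J^\infty(\pi)|\le\varepsilon$ for every local policy $\pi$. In particular, an $\varepsilon$-optimal solution of the M3FC MDP gives a local policy that is $3\varepsilon$-optimal among all joint policies.*

This is a quantitative form of the conjecture of Cui et al. (2024), with shared policies expressed through seeds. It needs no concavity of the reward and no regularity of policies. For stable MFC, the required population is polynomial in the horizon. Each shock multiplies the bound by another polynomial.

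### 2.4 A Matching Lower Bound

The dependence on $\tau$ is already necessary in a very small class. A **voting model** is a finite-state model in which:

- the major agent has no choice of action, and draws a fresh uniform bit string at each shock;
- the minor dynamics do not depend on the MF;
- the only reward is $r_{T-1}(\mu)=(\int\phi\,\mathrm d\mu)^2$, for a *vote* $\phi:\mathcal X\to\{-1,0,1\}$.

Voting models satisfy both assumptions with $L=T+4$ and $\alpha=1/2$. Under a local policy, the votes are independent given the major seeds. Hence, for every horizon,
$$
0\le J^N(\pi)-J^\infty(\pi)\le1/N.\tag{2}
$$

**Theorem 2.** *Let $A\ge2$ be a power of two, $\tau\ge1$, $T\ge6\tau$ and $\varepsilon\in(0,1/2]$. Put*
$$
b=\lceil2\log(\tau/\varepsilon)\rceil,\qquad D=\Big\lfloor\frac{T\log A}{2\tau b}\Big\rfloor .
$$
*If $D\ge2$, there is a voting model with horizon $T$, $A$ actions and $\tau$ shocks such that*
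$$
V^\infty\le\varepsilon\qquad\text{and}\qquad V^N\ge1-2N/D^\tau\quad\text{for all }N.
$$

Let $N^*(T,A,\tau)$ be the least population size from which on $|V^N-V^\infty|\le1/4$ holds in every model with these parameters, $L=T+4$ and $\alpha=1/2$. Applying both theorems with $\varepsilon=1/4$ gives the following.

**Corollary 1.** *For large $T$, uniformly over $1\le\tau\le T^{0.9}$ and powers of two $A\ge2$,*
$$
N^*(T,A,\tau)=(T\log A)^{\Theta(\tau)}.
$$
*For a suitable $\tau=\Theta(T/\log T)$, we have $N^*(T,2,\tau)\ge2^{\Omega(T/\log T)}$. In contrast, $N^*(T,2,0)\le T^{O(1)}$.*

**Remark 1.** The gap also affects feedback policies that observe the empirical MF. Add an initial step at which all minor agents share one state, and the major agent chooses between the model of Theorem 2 and a sure payoff $c\in(\varepsilon,1)$. Every optimal M3FC policy takes $c$. It does so in the finite system too, because the initial states coincide. It therefore loses at least $1-c-2N/D^\tau$.

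## 3 Complexity of Major-Minor Mean Field Control

We next ask whether the limit is easier to solve than the finite system.

### 3.1 Succinct Models

In reinforcement learning, large models are given by simulators. Accordingly, a **succinct model** has bit strings as states and actions, and a horizon given in unary. Boolean circuits compute the initial states, the maps $F_t,F^0_t$, and kernels $K_t\in[-1,1]$. The dynamics do not read the MF, and
$$
r_t(x^0,u^0,\mu)=\iint K_t(x^0,u^0,x,x')\,\mu(\mathrm dx)\,\mu(\mathrm dx')
$$
is promised to be normalized as in Section 2.1. Such models satisfy both assumptions with $L=T+4$ and $\alpha=1/2$.

The promise problem **Gap-M3FC** is to distinguish $V^\infty\ge2/3$ from $V^\infty\le1/3$.

**Theorem 3.**

1. *For every fixed $\tau\ge0$, Gap-M3FC with at most $\tau$ shocks is PSPACE-complete.*
2. *Without a bound on $\tau$, Gap-M3FC is NEXP-complete. For every fixed $\varepsilon\in(0,1)$, it is NEXP-hard to distinguish $V^\infty=1$ from $V^\infty\le\varepsilon$, even for voting models with two actions.*

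### 3.2 Running Time and Tabular Models

The same constructions determine the cost of each shock. They also apply to explicitly tabulated models. The randomized exponential time hypothesis (ETH) implies that 3SAT on $n$ variables has no randomized $2^{o(n)}$-time algorithm.

**Theorem 4.** *There are absolute constants $C,c>0$ such that the following hold for models with two actions and $T\ge2$.*

1. *Gap-M3FC is solvable in randomized time $2^{T^{C(\tau+1)}}\mathrm{poly}(\text{input size})$.*
2. *Under the randomized ETH, for no fixed $\tau\ge1$ is it solvable in randomized time $2^{T^{c\tau}}\mathrm{poly}(\text{input size})$.*
3. *For voting models given by transition tables, and every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $V^\infty=1$ from $V^\infty\le\varepsilon$. If $\tau=0$, then $V^\infty$ is computable exactly in polynomial time.*

### 3.3 Comparison to MARL

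For $N$ given in unary, the finite-agent optimum $V^N$ of a succinct model is computable in polynomial space, whatever $\tau$ is. Unless PSPACE equals NEXP, passing to the limit therefore makes the problem strictly harder. It reaches the complexity class of general decentralized control, although the M3FC MDP is fully observed.

Both lower bounds have the same cause. A final vote can test whether the agents' private assertions are consistent with one common table of $D^\tau$ entries. A population much smaller than the table passes the test, because a central controller can fit the table to its members. An infinite population passes only if one table fits almost every possible agent. Finding that table is a constraint satisfaction problem of size $D^\tau$.

## 4 Conclusion and Discussion

We have shown that the number of shocks controls both the accuracy and the complexity of M3FC. Propagation of chaos detects neither effect, as (2) shows. Guarantees that are polynomial in the horizon must therefore use more than stability and smooth, low-dimensional interactions.

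Our results are worst-case, and the state space in Theorem 2 is larger than the population. We have not determined the constant in the exponent of $T$, or the exact threshold when $\tau$ is close to $T$. It would also be useful to identify mixing conditions under which only recent shocks count.

## References

- Aaronson, S., Impagliazzo, R., Moshkovitz, D. (2014). AM with multiple Merlins. *CCC*.
- Alon, N., Fernandez de la Vega, W., Kannan, R., Karpinski, M. (2003). Random sampling and approximation of MAX-CSPs. *JCSS*.
- Anand, E., Karmarkar, I., Qu, G. (2025). Mean-field sampling for cooperative multi-agent reinforcement learning. *NeurIPS*.
- Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *JACM*.
- Babai, L., Fortnow, L., Lund, C. (1991). Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*.
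- Babai, L., Moran, S. (1988). Arthur–Merlin games: a randomized proof system, and a hierarchy of complexity classes. *JCSS*.
- Bei, X., Wu, W. (2026). The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468.
- Bender, I., Krauthgamer, R. (2026). Optimal sample complexity for Max-Cut. arXiv:2611.03205.
- Bernasconi, M., Castiglioni, M., Celli, A., Farina, G., Malavolta, G. (2026). A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203.
- Bernstein, D., Givan, R., Immerman, N., Zilberstein, S. (2002). The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.*
- Carmona, R., Laurière, M., Tan, Z. (2023). Model-free mean-field reinforcement learning: mean-field MDP and mean-field Q-learning. *Ann. Appl. Probab.*
- Carter, J., Wegman, M. (1979). Universal classes of hash functions. *JCSS*.
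- Cui, K., Fabian, C., Tahir, A., Koeppl, H. (2024). Major-minor mean field multi-agent reinforcement learning. *ICML*. arXiv:2303.10665.
- Fournier, N., Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *PTRF*.
- Gu, H., Guo, X., Wei, X., Xu, R. (2021). Mean-field controls with Q-learning for cooperative MARL: convergence and complexity analysis. *SIAM J. Math. Data Sci.*
- Huang, J., He, N., Krause, A. (2024). Model-based RL for mean-field games is not statistically harder than single-agent RL. *ICML*.
- Kearns, M., Mansour, Y., Ng, A. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- Kilian, J. (1992). A note on efficient zero-knowledge proofs and arguments. *STOC*.
- Lund, C., Fortnow, L., Karloff, H., Nisan, N. (1992). Algebraic methods for interactive proof systems. *JACM*.
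- Merkle, R. (1987). A digital signature based on a conventional encryption function. *CRYPTO*.
- Motte, M., Pham, H. (2023). Quantitative propagation of chaos for mean field Markov decision process with common noise. *Electron. J. Probab.*
- Munoz, S. (2026). The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062.
- Shamir, A. (1992). IP = PSPACE. *JACM*.
- Shapiro, A. (2006). On complexity of multistage stochastic programs. *Oper. Res. Lett.*
- Yardim, B., Goldman, A., He, N. (2024). When is mean-field reinforcement learning tractable and relevant? *AAMAS*.

## A Related Work

**Finite populations.** The closest dynamic upper bound is that of Motte and Pham (2023), whose rate is a power of the Wasserstein sampling rate. In continuous time, Munoz (2026) obtains optimal dimension-dependent rates, also with additive common noise. Anand et al. (2025) subsample minor agents in the presence of a global agent, for rewards that are additive over agents.

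**Lower bounds.** For mean field games, Yardim et al. (2024) prove PPAD-hardness and show that the required population can be exponential in the horizon. The latter result uses MF-dependent dynamics that amplify fluctuations, which voting models do not have. Huang et al. (2024) prove an exponential statistical lower bound for unknown MFC models. Our hardness results concern known models.

**Techniques for Theorem 1.** With a single decision step, Theorem 1 is a sampling theorem for dense constraint satisfaction. This line runs from Alon et al. (2003) to Bernasconi et al. (2026), Bei and Wu (2026), and Bender and Krauthgamer (2026). Aaronson et al. (2014) used such a theorem to collapse one-round proofs with independently questioned provers, a one-step analogue of Theorem 3(1).

The minimax argument and the swap-invariant ghost sample in Appendix D follow the static argument of Bender and Krauthgamer. The new difficulty is that actions must be chosen causally under private and common noise. Appendix E uses scenario trees (Shapiro, 2006), in the spirit of the round reduction of Babai and Moran (1988), together with Maurey's empirical method.

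**Techniques for Theorems 2–4.** Our construction uses a hash tree (Merkle, 1987), which Kilian (1992) combined with probabilistically checkable proofs. We need no cryptography. Each level uses a universal hash function (Carter and Wegman, 1979) that is revealed after its inputs are fixed, like the challenges in the sum-check protocol (Lund et al., 1992). Agreement within the population replaces the commitment to the root.

## B Proof of Theorem 1

A *labelled path* $z=(\omega,u)\in[0,1]^T\times\mathcal U^T$ lists the seeds and actions of one minor agent. Let
$$
R(\omega^0,u^0;z^1,\dots,z^m)\in[0,1]
$$
be the total reward of the $m$-agent system (1) run with the given seeds and actions. It is symmetric in $z^1,\dots,z^m$.

Let $I_1,\dots,I_m$ be independent uniform indices in $[N]$, independent of everything else. Put $\eta=5L^3T^2m^{-\alpha}$.

**Lemma B.1.** *Under any joint policy,*
$$
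|J^N-\mathbb E R(\omega^0,u^0;z^{I_1},\dots,z^{I_m})|\le\eta .
$$
*Under any local policy,*
$$
|J^\infty-\mathbb E R(\omega^0,u^0;z^1,\dots,z^m)|\le\eta .
$$

Let $\mathcal W^N$ and $\mathcal W$ be the suprema of these two expectations over joint and local policies, respectively.

**Lemma B.2.** *There is an absolute constant $C$ such that, for every symmetric Borel function $R$ with values in $[0,1]$ and every $\varepsilon\in(0,1/2]$,*
$$
\mathcal W^N\le\mathcal W+\varepsilon\qquad\text{whenever}\qquad N\ge(mT/\varepsilon)^{C(\tau+1)}(\log A)^{\tau+2}.
$$

*Proof of Theorem 1.* Take $m=\lceil(20L^3T^2/\varepsilon)^{1/\alpha}\rceil$, so that $\eta\le\varepsilon/4$.

The indices are distinct except with probability at most $m^2/N$. Under a local policy, the two expectations in Lemma B.1 therefore differ by at most $m^2/N$. Hence
$$
|J^N-J^\infty|\le2\eta+m^2/N\le\varepsilon .
$$
Taking suprema gives $V^N\ge V^\infty-\varepsilon$.

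Conversely, Lemma B.2 with $\varepsilon/2$ gives
$$
V^N\le\mathcal W^N+\eta\le\mathcal W+\varepsilon/2+\eta\le V^\infty+\varepsilon.\qquad\blacksquare
$$

## C Proof of Lemma B.1

Let $\tilde x^j_t$, $\tilde x^0_t$ and $\tilde\mu_t$ describe the $m$-agent system that defines $R(\omega^0,u^0;z^{I_1},\dots,z^{I_m})$. Set $\mu^I_t=\frac1m\sum_j\delta_{x^{I_j}_t}$ and
$$
e_t=\Big(\mathbb E\,\tfrac1m\textstyle\sum_jd(x^{I_j}_t,\tilde x^j_t),\ \ \mathbb E\,d(x^0_t,\tilde x^0_t)\Big)^{\!\top}.
$$
Then $e_0=0$, and the first entry of $e_t$ bounds $\mathbb EW_1(\mu^I_t,\tilde\mu_t)$.

Condition on the $N$-agent history up to time $t$. Then $\mu^I_t$ is an $m$-sample from $\mu^N_t$. By Assumption 2, replacing $\mu^N_t$ by $\mu^I_t$ in $F^0_t$ or $r_t$ costs at most $Lm^{-\alpha}$.

For the transition of agent $I_j$, condition on $I_j$ as well. Exchanging the $j$-th sample point for a fresh one restores an independent $m$-sample, and moves $\mu^I_t$ by at most $1/m$. The replacement therefore costs at most $Lm^{-\alpha}+\ell_2/m\le2Lm^{-\alpha}$.

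The next seeds are independent of the past and of the indices. Assumption 1 thus gives, entrywise,
$$
e_{t+1}\le\mathsf Me_t+2Lm^{-\alpha}(1,1)^\top .
$$
Both entries of $e_t$ are consequently at most $2L^2Tm^{-\alpha}$. The rewards at time $t$ differ in expectation by at most $(L+4L^3T)m^{-\alpha}$. Summing over $t$ proves the first claim.

For the second claim, use $m$ copies of the limiting agent in place of the sampled agents. Given the major seeds, they are independent and their states have law $\mu_t$. The same estimates apply. $\blacksquare$

## D Proof of Lemma B.2

**Step 1: Finite seeds.** For each choice of actions, let $R'$ be the conditional expectation of $R$ given the first $p$ binary digits of all seeds. There are finitely many action sequences, so
$$
\iota=\mathbb E\max_{\text{actions}}|R-R'|\to0\qquad\text{as }p\to\infty .
$$
Replacing $R$ by $R'$ changes $\mathcal W$ by at most $\iota$, and $\mathcal W^N$ by at most $\iota+m^2/N$. For $R'$, the remaining digits only randomize a joint policy and can be fixed.

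It therefore suffices to treat finite seed spaces and deterministic joint policies, and to prove $\mathcal W^N\le\mathcal W+\varepsilon/2$ in that case.

Let $\Omega$ be the finite set of minor seed paths, with law $P$. Write $S=(\omega^1,\dots,\omega^N)$, and let $P_S$ be its empirical law. Fix a joint policy. Given $S$, the major actions $u^0$ and the measure $\nu^S=\frac1N\sum_i\delta_{z^i}$ are functions of $\omega^0$. The value of the policy is $\mathbb E\,G(\nu^S)$, where
$$
G(\nu)=\int R(\omega^0,u^0;\cdot)\,\mathrm d\nu^{\otimes m}.
$$

**Step 2: Linearization.** For a finite measure $\sigma$ on $\Omega$, let $\Lambda(\sigma)$ consist of all functions
$$
\lambda(\omega^0,z)=\int R(\omega^0,a;z,z^2,\dots,z^m)\,\kappa_{\omega^0}(\mathrm da,\mathrm dz^2,\dots,\mathrm dz^m).
$$
Here $a$ ranges over major action sequences. For each $\omega^0$ separately, $\kappa_{\omega^0}$ is any probability measure satisfying
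$$
\kappa_{\omega^0}(a,z^2,\dots,z^m)\le\prod_{j=2}^m\sigma(\omega^j),\qquad z^j=(\omega^j,u^j).\tag{3}
$$
The set $\Lambda(\sigma)$ is compact and convex, and it grows with $\sigma$.

Let $\mathcal N$ be the set of families $\nu=(\nu_{\omega^0})$ of laws of one labelled path under local policies. It is the convex hull of finitely many families, one for each deterministic minor policy. Write
$$
\langle\lambda,\nu\rangle=\mathbb E_{\omega^0}\int\lambda(\omega^0,z)\,\nu_{\omega^0}(\mathrm dz),
$$
where $\mathbb E_{\omega^0}$ averages over the major seeds only.

Fix $S$. Then $u^0_t$ depends only on $\omega^0_{\le t}$. Together with any $\nu\in\mathcal N$, it forms a local policy, so $\mathbb E_{\omega^0}G(\nu)\le\mathcal W$.

Let $\nu_\theta=\theta\nu^S+(1-\theta)\nu$. Differentiating $G(\nu_\theta)$ and using the symmetry of $R$ gives
$$
G(\nu^S)-G(\nu)=m\int\lambda\,\mathrm d(\nu^S-\nu),
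$$
where $\lambda$ corresponds to $\kappa_{\omega^0}=\delta_{u^0}\otimes\int_0^1\nu_\theta^{\otimes(m-1)}\mathrm d\theta$. Since $\nu_\theta(\omega,u)\le P(\omega)+P_S(\omega)$, we have $\lambda\in\Lambda(P+P_S)$.

Minimizing over $\nu$ and applying the minimax theorem yields
$$
\mathbb E_{\omega^0}G(\nu^S)\le\mathcal W+m\max_{\lambda\in\Lambda(P+P_S)}\Big[\langle\lambda,\nu^S\rangle-\max_{\nu\in\mathcal N}\langle\lambda,\nu\rangle\Big].\tag{4}
$$

**Step 3: Single-agent dynamic programming.** The inner maximum in (4) is a single-agent control problem with terminal reward $\lambda$ and histories $y_t=(\omega^0_{\le t},\omega_{\le t},u_{<t})$. Define
$$
q^\lambda_{T-1}=\lambda,\qquad v^\lambda_t(y_t)=\max_uq^\lambda_t(y_t,u),
$$
and let $q^\lambda_{t-1}$ be the average of $v^\lambda_t$ over $(\omega^0_t,\omega_t)$. Then $q^\lambda_{-1}=\max_{\nu\in\mathcal N}\langle\lambda,\nu\rangle$.

Telescoping along the path of agent $i$, and using $q^\lambda_t\le v^\lambda_t$, we obtain
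$$
\lambda(\omega^0,z^i)-q^\lambda_{-1}\le\sum_{t=0}^{T-1}\big[v^\lambda_t(y^i_t)-q^\lambda_{t-1}(y^i_{t-1},u^i_{t-1})\big].
$$

Fix $t$. Let $S'$ arise from $S$ by resampling every $\omega^i_t$. Let $\bar y^i_t$ be $y^i_t$ with this one seed replaced. Actions before time $t$ depend on no seed of time $t$. For fixed $S$ and $\lambda$, it follows that
$$
\mathbb E_{\omega^0}\,q^\lambda_{t-1}(y^i_{t-1},u^i_{t-1})=\mathbb E\big[v^\lambda_t(\bar y^i_t)\mid S\big].
$$
By Jensen's inequality, the expectation of the outer maximum in (4) is therefore at most $\sum_t\Gamma_t$, where
$$
\Gamma_t=\mathbb E\max_{\lambda\in\Lambda(P+P_S+P_{S'})}\frac1N\sum_{i=1}^N\big[v^\lambda_t(y^i_t)-v^\lambda_t(\bar y^i_t)\big].
$$

**Step 4: Symmetrization.** Swapping $\omega^i_t$ with its resampled copy preserves the joint law, the measure $P+P_S+P_{S'}$, and all earlier actions. It exchanges $y^i_t$ with $\bar y^i_t$. We may therefore insert independent uniform signs $s_i$ into the sum defining $\Gamma_t$.

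After conditioning on all seeds and splitting the sum in two, we use the following bound.

**Lemma D.1.** *There is an absolute constant $C$ such that the following holds for $\delta\in(0,1/2]$ and $N\ge(mT/\delta)^{C(\tau+1)}(\log A)^{\tau+2}$. Let $\sigma\ge P$ have mass at most 3. Let $y^1,\dots,y^N$ be time-$t$ histories with the same major seeds. Then*
$$
\mathbb E_s\max_{\lambda\in\Lambda(\sigma)}\frac1N\sum_{i=1}^Ns_i\,v^\lambda_t(y^i)\le4\delta .
$$

Thus $\Gamma_t\le8\delta$, and (4) gives $\mathcal W^N\le\mathcal W+8mT\delta$. Take $\delta=\varepsilon/(16mT)$. $\blacksquare$

## E Proof of Lemma D.1

**Step 1: A finite set of scenarios.** Let $M=\lceil T^3\delta^{-2}\log A\rceil$. For each time $t'>t$, draw $M$ independent copies of $(\omega^0_{t'},\omega_{t'})$. Let $\hat v^\lambda$ and $\hat q^\lambda$ be the value functions obtained when these empirical laws replace the true ones.

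Fix $\lambda$. Changing one of the at most $TM$ samples changes each value by at most $1/M$, because averages and maxima are nonexpansive. The bounded differences inequality and the maximal inequality for sub-Gaussian variables give, for each fixed history $y$,
$$
0\le\mathbb E\max_u\hat q^\lambda_{t'}(y,u)-\max_u\mathbb E\hat q^\lambda_{t'}(y,u)\le\sqrt{\frac{T\ln A}{2M}} .
$$

The samples of time $t'+1$ are independent of the function $\hat v^\lambda_{t'+1}$. Hence $\mathbb E\hat q^\lambda_{t'}$ is the true average of $\mathbb E\hat v^\lambda_{t'+1}$. Backward induction now gives
$$
|\mathbb E\hat v^\lambda_t-v^\lambda_t|\le T\sqrt{\frac{T\ln A}{2M}}\le\delta .
$$
By Jensen's inequality, it suffices to prove the bound $3\delta$ for $\hat v^\lambda_t$, with the samples fixed.

The vector $(\hat v^\lambda_t(y^i))_i$ reads $\lambda$ on at most $M^\tau$ major paths. This is where the number of shocks enters. For each major path, it reads at most $n=N(AM)^T$ labelled minor paths. It is 1-Lipschitz in these values for the maximum norm.

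**Step 2: A net for one major path.** Fix such a major path and its at most $n$ evaluation points. Let $\bar\kappa$ be the measure defined by the right side of (3). Its total mass is at most $B=(3A^T)^m$.

Set $j=\lceil\delta^{-2}\ln(4n)\rceil$. Call a $j$-tuple of points $(a,z^2,\dots,z^m)$ *good for $\lambda$* if the average of $R$ over the tuple is within $\delta$ of $\lambda$ at every evaluation point.

Suppose that $\kappa$ represents $\lambda$. By Hoeffding's inequality, a sample from $\kappa^{\otimes j}$ is good with probability at least $1-2ne^{-2j\delta^2}\ge1/2$. Since $\kappa\le\bar\kappa$, the good set has $\bar\kappa^{\otimes j}$-measure at least $1/2$.

Two functions that differ by more than $2\delta$ at an evaluation point have disjoint good sets. A maximal family of such functions thus has at most $2B^j$ members, and it is a $2\delta$-net.

**Step 3: Conclusion.** The product of these nets over the major paths has at most $(2B^j)^{M^\tau}$ elements. The maximal inequality for a finite class gives
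$$
\mathbb E_s\max_\lambda\frac1N\sum_is_i\hat v^\lambda_t(y^i)\le2\delta+\sqrt{\frac{2M^\tau(1+j\ln B)}N}.
$$

Put $K=mT/\delta\ge2$. Then $M$ and $\ln B$ are at most $K^{O(1)}\log A$, and $j\le K^{O(1)}(\log A+\ln N)$. The square root is therefore at most $\delta$ once
$$
N\ge Q(\log A+\ln N),\qquad Q=K^{O(\tau+1)}(\log A)^{\tau+1}.
$$
This holds for all $N\ge\max\{2Q\log A,\ 4Q\ln(2Q)\}$. Since $\tau\le T$, we have $\ln(2Q)\le K^{O(1)}\log A$, which gives the stated threshold. $\blacksquare$

## F Proof of Theorem 2

We first describe a construction that is also used for Theorems 3 and 4.

**The consensus test.** Take a complete $D$-ary tree of depth $\tau$. A *claim* is a node together with a value in $\mathbb F_2^b$. Each minor agent has either dropped out, or is active and holds $k$ claims about leaves.

For $\ell=\tau,\dots,1$, the claims concern nodes of depth $\ell$, and the following round takes place.

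1. For each of its claims, an active agent writes a *block* $\beta\in\mathbb F_2^{Db}$. The block assigns a value to each child of the claimed node's parent. The agent drops out if a block contradicts the claim for which it was written. When $\ell=1$, it also drops out unless its $k$ blocks are equal.
2. The major agent draws a uniform matrix $Y\in\mathbb F_2^{b\times Db}$.
3. Each claim is replaced by the claim that the parent has value $Y\beta$.

At the end, an active agent votes $(-1)^w$, where $w$ is the first bit of its root value. All other agents vote 0.

Blocks are written into the agent's state, $\log A$ bits per action. The matrix is drawn in the transition of the last writing step, so all blocks are chosen before it is seen. A round takes $\lceil kDb/\log A\rceil+1$ steps and contains one shock. The result is a voting model.

In the limit, let $\Phi_\ell$ be the largest possible mass of active agents whose claims all agree with one common labelling of the depth-$\ell$ nodes. It is evaluated at the start of the round for depth $\ell$.

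**Lemma F.1.**

1. *In the finite or the limiting system, suppose that the policy has access to a labelling of the leaves. Then all active agents whose claims agree with it can be made to cast the same nonzero vote.*
2. *In the limit, every policy satisfies $J^\infty\le\mathbb E\Phi_\tau+k(\tau-1)2^{-b/2}$.*

*Proof of Theorem 2.* Use the test with $k=1$. Every agent starts with an independent uniform leaf and an independent uniform value.

The test takes at most $\tau(T/(2\tau)+2)\le5T/6\le T-1$ steps. Agents keep their states afterwards.

Every labelling agrees with a mass of exactly $2^{-b}$, so $\Phi_\tau=2^{-b}$. By Lemma F.1(2),
$$
V^\infty\le2^{-b}+(\tau-1)2^{-b/2}\le\tau2^{-b/2}\le\varepsilon .
$$

With $N$ agents, let $f$ be the fraction that share their leaf with another agent. Then $\mathbb Ef\le N/D^\tau$. The controller makes these agents drop out by writing contradictory blocks. The remaining claims extend to a labelling of all leaves. By Lemma F.1(1), the reward is $(1-f)^2\ge1-2f$. $\blacksquare$

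## G Proof of Lemma F.1

**Part 1.** Extend the labelling upwards as the matrices are revealed. Each parent receives $Y$ times the block of its children's labels. Agents that always write these blocks remain active and reach the same root value.

**Part 2.** Consider a round with $\ell\ge2$, and condition on the major seeds before $Y$ is drawn. For a node $z$ of depth $\ell-1$, let $p_z(\beta)$ be the expected number of an agent's claims that have parent $z$ and block $\beta$. We count only agents that are still active after writing.

These weights do not depend on $Y$, and $\sum_{z,\beta}p_z(\beta)\le k$. Define
$$
X_z=\sum_{\beta\ne\beta'}p_z(\beta)\,p_z(\beta')\,\mathbf 1\{Y\beta=Y\beta'\}.
$$
Two distinct blocks have equal images with probability $2^{-b}$. By Jensen's inequality,
$$
\mathbb E\sum_z\sqrt{X_z}\le2^{-b/2}\sum_{z,\beta}p_z(\beta)\le k2^{-b/2}.\tag{5}
$$

Now fix $Y$, and let $g$ be a labelling that attains $\Phi_{\ell-1}$. For each $z$, consider the blocks $\beta$ with $Y\beta=g(z)$. Let $w_z$ be their total weight, let $\beta_z$ be one of largest weight, and let $p^*_z$ be that weight. If there is no such block, choose $\beta_z$ arbitrarily and put $p^*_z=0$.

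Expanding the square gives $w_z^2\le p^*_zw_z+X_z$. Hence
$$
(w_z-p^*_z)^2\le w_z(w_z-p^*_z)\le X_z .
$$

The blocks $\beta_z$ together form a labelling of depth $\ell$. Consider an agent whose new claims agree with $g$. If each block it wrote is the corresponding $\beta_z$, then its old claims agree with this labelling. The other agents agreeing with $g$ have total mass at most $\sum_z(w_z-p^*_z)$. Therefore
$$
\Phi_{\ell-1}\le\Phi_\ell+\sum_z\sqrt{X_z}.
$$
With (5), this gives $\mathbb E\Phi_1\le\mathbb E\Phi_\tau+k(\tau-1)2^{-b/2}$.

In the last round, let $p(\beta)$ be the mass of agents that remain active with common block $\beta$. Such a block labels all nodes of depth 1 and agrees with these agents' claims, so $p(\beta)\le\Phi_1$. The first row $y$ of $Y$ is uniform. By orthogonality of characters, the conditional expected reward is
$$
\mathbb E_y\Big(\sum_\beta p(\beta)(-1)^{y\cdot\beta}\Big)^2=\sum_\beta p(\beta)^2\le\Phi_1.\qquad\blacksquare
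$$

## H Proof of Theorem 3

An *oracle verifier* is a randomized polynomial-time algorithm that queries bits of a fixed table. We use two known results.

- **(Babai et al., 1991.)** Every language in NEXP has an oracle verifier. On yes-instances, some table is accepted with probability 1. On no-instances, every table is accepted with probability at most $1/2$. Repetition reduces $1/2$ to any fixed positive constant.
- **(Lund et al., 1992; Shamir, 1992.)** Every language in PSPACE has a public-coin interactive proof with completeness 1 and soundness at most $1/3$.

**Lemma H.1.** *Suppose that, on a given input, an oracle verifier makes $k$ queries to a table of at most $D^\tau$ bits. Let $p$ be its largest acceptance probability. For every $b\ge1$, there is a voting model with two actions, $\tau$ shocks and horizon $O(\tau kDb)$ such that*
$$
V^\infty\le p+k\tau2^{-b/2},\qquad\text{and}\qquad V^\infty=1\ \text{ if }p=1 .
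$$
*Its circuits can be constructed in time polynomial in the input length, $\tau$, $D$ and $b$.*

*Proof.* Identify table positions with leaves. A minor agent's initial state is a uniform string of verifier coins. The agent writes $k$ answer bits. The next transition runs the verifier with these coins and answers.

If the verifier rejects, the agent drops out. Otherwise its claims are the $k$ queried positions with the supplied answers, padded to $b$ bits. The consensus test follows.

Suppose that an active agent's claims agree with a labelling. By induction over the queries, the verifier accepts on that agent's coins when its table consists of the first bits of the labelling. Hence $\Phi_\tau\le p$, and Lemma F.1(2) gives the upper bound.

If $p=1$, all agents answer from one table that is always accepted. This table is fixed in advance, so the policy in Lemma F.1(1) is local. It earns reward 1. $\blacksquare$

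**NEXP-hardness.** Take a verifier with soundness $\varepsilon/2$. After padding, it makes exactly $k$ queries of exactly $\tau$ bits each, with $k$ and $\tau$ polynomial. Apply Lemma H.1 with $D=2$ and $b=\lceil2\log(2k\tau/\varepsilon)\rceil$.

**Membership in NEXP.** Digits of the major seeds that no circuit reads only randomize the control and can be fixed. A control is then a table of major actions $u^0_t(\omega^0_{\le t})$ and decision rules $\pi_t(u\mid x,\omega^0_{\le t})$. This table has exponentially many entries.

Using polynomially many bits per entry, round each decision rule within total variation $1/(100T^2)$. Every $\mu_t$ changes by at most $1/(100T)$. The rewards are 4-Lipschitz in $\mu$, so the value changes by at most $1/25$.

Guess the rounded table. Compute its value in exponential time, by propagating the MF along every major path. Accept if the value is at least $1/2$.

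**Membership in PSPACE for fixed $\tau$.** Both $L=T+4$ and $\log A$ are polynomial in the input size. Theorem 1 with $\varepsilon=1/10$ therefore provides a polynomial $N$ with $|V^N-V^\infty|\le1/10$.

A history of the $N$-agent system has polynomial length. Thus $V^N$ can be computed in polynomial space by depth-first evaluation, alternately maximizing over joint actions and averaging over seeds.

**PSPACE-hardness for $\tau=0$.** Let each minor agent act as the prover in its own run of the public-coin protocol. Its seeds supply the verifier's coins. It votes 1 if the verifier accepts and 0 otherwise. Then $V^\infty$ is the square of the optimal acceptance probability, which is either 1 or at most $1/9$. $\blacksquare$

## I Proof of Theorem 4

**Part 1.** By Theorem 1, it suffices to estimate $V^N$ within $1/20$ for some $N=T^{O(\tau+1)}$.

Sparse sampling (Kearns et al., 2002) estimates the value of a horizon-$T$ MDP with action set $\mathcal A$ and total reward in $[0,1]$ to constant accuracy and confidence. It uses $(|\mathcal A|T)^{O(T)}$ simulator calls and operations, whatever the state space. Here $|\mathcal A|\le2^{N+1}$, which gives the claim.

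For the remaining parts we use the PCP theorem (Arora et al., 1998). For every fixed $\varepsilon>0$, 3SAT on $n$ variables has an oracle verifier with $O(\log n)$ coins, $k=O(1)$ queries, completeness 1 and soundness $\varepsilon/2$. Its table has at most $n^{c_1}$ bits, where $c_1$ depends only on $\varepsilon$.

**Part 2.** Fix $\varepsilon=1/3$ and $\tau\ge1$. Apply Lemma H.1 with $D=\lceil n^{c_1/\tau}\rceil$ and $b=\lceil2\log(6k\tau)\rceil$. The resulting instance has polynomial size and horizon $T=O_\tau(n^{c_1/\tau})$.

With $c=1/(2c_1)$, the supposed algorithm would decide 3SAT in time $2^{O_\tau(\sqrt n)}$. This contradicts the randomized ETH.

**Part 3.** Apply Lemma H.1 with $D=2$, $\tau=\lceil c_1\log n\rceil$ and $b=\lceil2\log(2k\tau/\varepsilon)\rceil=O(\log\log n)$.

A minor state stores the coins and a constant number of claims and blocks, so it has $O(\log n)$ bits. A major state has $2b^2=O(\log n)$ bits. All transition tables can therefore be written out in polynomial time, which proves NP-hardness.

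If $\tau=0$, the limiting reward is the square of one agent's expected vote. Its maximum is attained by maximizing or by minimizing that expectation. Each of these is a tabular single-agent dynamic program. $\blacksquare$
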